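\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\Om}{\Omega}
\newcommand{\R}{\mathbb R}
\newcommand{\ee}{\mathrm e}
\newcommand{\Ev}{\mathcal E}
\newcommand{\Ical}{\mathcal I}
\newcommand{\Qcal}{\mathcal Q}
\newcommand{\Rcal}{\mathcal R}
\newcommand{\Ccal}{\mathcal C}
\newcommand{\Kcal}{\mathcal K}
\newcommand{\Acal}{\mathcal A}

\title{Absolute Stability in Size-Structured Transport Equations\\
with Competitive Feedback and Constant Recruitment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A size-structured population receives recruits at a constant rate, and the output $E=\int\chi x\,dl$ slows its growth and raises its mortality. We ask which vital rates give stability for every weight $\chi$, every inflow, and every rescaling of growth by a function of size. For positive $C^2$ rates, an explicit index $\Ical(E)$ settles the local question. If $\Ical\le1$ at every level, all equilibria are stable. Otherwise some such choice produces a periodic solution. The same condition is necessary and sufficient for \emph{global} convergence in three classes: constant mortality, density-independent growth, and separable growth with size-independent mortality. In the first class growth need not be separable, and the condition says that its elasticity with respect to crowding is nondecreasing in size and at most one. The main tool is a maximum principle for $E$.

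We also treat harvesting that removes individuals when they reach prescribed sizes, with no cap on effort. A steady state of maximum yield is never at a fold. In the three classes it is locally exponentially stable, however strong the feedback, provided sensitivity to crowding does not decrease with size.
\end{abstract}

\section{Introduction}

Let $x(t,l)\ge0$ be a population density on the size interval $\Om=[l_0,l_m]$. We consider the closed loop
\begin{equation}\label{eq:state}
\begin{gathered}
\partial_tx+\partial_l\big(g(E(t),l)x\big)=-\big(\mu(E(t),l)+u(l)\big)x,\\
g(E(t),l_0)\,x(t,l_0)=p,\qquad E(t)=\int_\Om\chi(l)x(t,l)\,dl .
\end{gathered}
\end{equation}
The inflow $p>0$ is constant, and $u\ge0$ is a harvesting rate. The rates $g,\mu$ are positive and competitive: $\partial_Eg\le0\le\partial_E\mu$.

Yu and Wang \cite{YW} describe the equilibria of \eqref{eq:state} by a closure equation $E=\Phi(E)$ and the spectrum by a characteristic equation $\Ev(\lambda)=1$. They show that
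\[
\Ev(0)=\Phi'(E^*)=\Rcal-\Ccal ,
\]
where $\Rcal$ measures longer residence and $\Ccal$ measures lost survival, and that this number is also the loop gain of the harvesting adjoint. The identity concerns only the root $\lambda=0$. Their stability theorem is local, and its small-gain hypothesis forces $|\Phi'(E^*)|<1$. This leaves two questions. When does competition bring the population to rest from every initial state? And does the link between harvesting and stability extend to the nonzero roots?

Our answers use the two sensitivities
\begin{equation}\label{eq:sens}
\varepsilon=-\frac{E\,\partial_Eg}{g},\qquad
\beta=Eg\,\partial_E\Big(\frac{\mu+u}{g}\Big)=(\mu+u)\varepsilon+E\,\partial_E\mu .
\end{equation}
Neither changes if we alter $\chi$ or $p$, or multiply $g$ by a positive function of size. We call the resulting models \emph{variants}, and \emph{absolute stability} means stability of all variants. Put
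\begin{equation}\label{eq:index}
\Ical(E)=\beta(E,l_m)\left[\frac{\varepsilon(E,l_0)^2}{\beta(E,l_0)}
+\int_\Om\frac{(\partial_l\varepsilon)^2}{\partial_l\beta}\,dl\right]
\end{equation}
if $\beta(E,\cdot)$ is nondecreasing, and $\Ical(E)=\infty$ otherwise. An equilibrium with $\Ical(E^*)\le1$ is stable. If $\Ical(E)>1$, some variant has a periodic solution near the level $E$ (Theorem~\ref{thm:local}).

The main result, Theorem~\ref{thm:main}, makes this criterion global for three classes of rates. For constant $\mu+u$ and otherwise arbitrary $g(E,l)$, it reads
\[
\text{every variant is globally stable}
\quad\Longleftrightarrow\quad
\varepsilon\le1\ \text{ and }\ \partial_l\varepsilon\ge0 .
\]
In words, doubling the crowding must at most halve growth, and small individuals must not suffer proportionally more than large ones. The loop gain $|\Phi'|$ may be arbitrarily large. Outside the three classes we obtain a sufficient condition for global stability, but not an equivalence.

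For the second question, let individuals be harvested on reaching prescribed sizes, with no cap on effort. We show that a steady state with $\Rcal\ge1$ is wasteful: another steady state has a larger catch at every harvested size. Hence $\Rcal<1$ at maximum yield. In the three classes this inequality excludes all roots with $\Re\lambda\ge0$, provided $\beta$ is nondecreasing in size (Theorem~\ref{thm:yield}).

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:model} fixes the setting. The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:concl} records their limits. Two appendices contain routine transport estimates.

\section{Literature Review}\label{sec:lit}

Size-structured models with an environmental variable are treated in \cite{MD}. Calsina and Salda\~na \cite{CS} study existence and asymptotic behaviour when growth is nonlinear. Characteristic equations and linearized stability for consumer--resource models are developed in \cite{DGMNR,BCDF}, and Farkas \cite{F} studies linear stability and bistability under an external inflow. That unequal competitive ability across sizes drives population cycles is a central theme of \cite{dRP}.

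The global results for constant inflow that we know rely on special structure. Dyson, Villella-Bressan and Webb \cite{DVW} treat equations $x'=Ax-F(x)x+f$, in which crowding adds the same mortality at all sizes. Gromoll, Robert and Zwart \cite{GRZ} analyse the long-time behaviour of a processor-sharing fluid model, whose velocity is the reciprocal of the total mass. Coron and Wang \cite{CW} study stabilization when the velocity depends on the total mass alone. Separable growth $g=g_1(l)\gamma(E)$ can be reduced to fixed delays by a change of time \cite{S}. For general $g(E,l)$ no such change is available.

For \eqref{eq:state} itself, the decomposition of $\Phi'$ and the adjoint identity appear in \cite{W,YW}. Optimal stationary policies with bounded effort are obtained in \cite{WY}, on a branch assumed to stay away from $\Phi'=1$. A fishery application is given in \cite{YWL}. Evidence that fishing can destabilize stocks is presented in \cite{A}.

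Several of our tools are borrowed. Treating the phases of different delays as independent comes from delay-independent stability \cite{HIT}. Periodic solutions are constructed as in \cite{CR}. The separable case combines the change of time with an integrating factor and an argument in the spirit of Birkhoff's projective metric \cite{B}. Taking the catch as the variable, so that the frozen harvesting problem becomes linear, follows the approach of Reed \cite{R}.

To our knowledge, three things are new. The first is the index \eqref{eq:index} and its exactness. The second is a maximum principle that gives global convergence for nonseparable growth without small gain. The third is the deduction of stability from optimality of the yield in this model.

\section{Model}\label{sec:model}

\subsection{Standing assumptions and solutions}

\begin{assumption}\label{ass}
The rates $g,\mu\in C^2([0,\infty)\times\Om)$ are positive, with $\partial_Eg\le0\le\partial_E\mu$. Moreover $p>0$, $0\le u\in C^2(\Om)$, $0\le\chi\in BV(\Om)$ and $\int_\Om\chi>0$.
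\end{assumption}

This assumption holds throughout, except for one change in Theorem~\ref{thm:closed}. Write
\[
m=\mu+u,\qquad m_0=\min_\Om m(0,\cdot)>0,\qquad M=p\|\chi\|_\infty/m_0 .
\]
A \emph{solution} is a pair $(x,E)$ in which $E$ is continuous, $x$ is obtained by integrating along characteristics from a datum $0\le x_0\in BV(\Om)$, and $E=\int\chi x$. Well-posedness for Lipschitz $\chi$ is proved in \cite{YW}. Our statements apply to any solution and do not use uniqueness.

If the characteristic $L$ through $(t,l)$ entered $\Om$ at time $t_0$, then
\begin{equation}\label{eq:rep}
x(t,l)=\frac{p}{g(E(t_0),l_0)}\exp\Big[-\int_{t_0}^t(\partial_lg+m)(E(s),L(s))\,ds\Big].
\end{equation}
An \emph{entire path} is a Lipschitz function $E$ on $\R$, with values in a compact subset of $(0,\infty)$, such that $E=\int\chi x$ with $x$ given by \eqref{eq:rep}.

\subsection{Stationary profiles and normalized equation}

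The stationary profile and closure map at a level $k$ are
\[
x_k=\frac{p\,\Pi_k}{g(k,\cdot)},\qquad
\Pi_k(l)=\exp\Big[-\int_{l_0}^l\frac{m(k,\xi)}{g(k,\xi)}\,d\xi\Big],\qquad
\Phi(k)=\int_\Om\chi x_k\,dl .
\]
Since $0<\Phi\le M$, an equilibrium level $E^*=\Phi(E^*)$ exists.

Fix $k>0$. We use the age $a(l)=\int_{l_0}^ld\xi/g(k,\xi)\in[0,A]$ as a coordinate, and regard functions of $l$ as functions of $a$. Set
\[
z=\frac{x}{x_k},\qquad r=\frac{g(E,\cdot)}{g(k,\cdot)},\qquad
\nu=r\,m(k,\cdot)-m(E,\cdot),\qquad P=\frac{p\chi\Pi_k}{k}.
\]
Then \eqref{eq:state} becomes
\begin{equation}\label{eq:z}
\partial_tz+\partial_a(rz)=\nu z,\qquad (rz)(t,0)=1,\qquad
\frac{E(t)}{k}=\int_0^APz\,da .
\end{equation}
We extend $P$ by zero beyond $A$. Since $\chi\in BV$, we can fix a compact interval $I\subset(0,A)$ of positive length on which $P>0$. By \eqref{eq:sens},
\begin{equation}\label{eq:rnu}
\log r=\int_E^k\varepsilon(E',l)\,\frac{dE'}{E'},\qquad
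\nu=\int_E^k\beta(E',l)\,\frac{g(E,l)}{g(E',l)}\,\frac{dE'}{E'} .
\end{equation}

For $F\in C^1(\Om)$, let $dF$ denote the measure $F(l_0)\delta_{l_0}+F'\,dl$. Thus $dF\ge0$ means that $F$ is nonnegative and nondecreasing.

\subsection{Characteristic function and stability index}

Let $k=E^*$ be an equilibrium level, so that $\int P=1$. For $E=k(1+e)$ we have $r-1=-\varepsilon e+O(e^2)$ and $\nu=-\beta e+O(e^2)$, with $\varepsilon,\beta$ evaluated at $k$. The linear response of $z$ to $e=\ee^{\lambda t}$ is therefore $\ee^{\lambda t}T_\lambda(a)$, where
\begin{equation}\label{eq:T}
\partial_a(T_\lambda-\varepsilon)=-\lambda T_\lambda-\beta,\qquad T_\lambda(0)=\varepsilon(0).
\end{equation}
Its solution is $T_\lambda(a)=\int_{[0,a]}\ee^{-\lambda(a-s)}\big(d\varepsilon(s)-\beta(s)\,ds\big)$. Integration by parts gives
\begin{equation}\label{eq:key}
\lambda\big(1-T_\lambda(a)\big)=\lambda+\beta(a)-\int_{[0,a]}\ee^{-\lambda(a-s)}\,d(\beta+\lambda\varepsilon)(s).
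\end{equation}
The characteristic function of \cite{YW} is $\Ev(\lambda)=\int PT_\lambda\,da$. It is the Laplace transform of the bounded kernel
\begin{equation}\label{eq:kappa}
\kappa(\tau)=\int_{[0,A]}P(s+\tau)\big(d\varepsilon(s)-\beta(s)\,ds\big),\qquad\tau\ge0,
\end{equation}
which vanishes for $\tau>A$. Hence $\Ev(\lambda)\to0$ as $|\lambda|\to\infty$ in any right half-plane. Also
\[
\Ev(0)=\Phi'(E^*)=\Rcal-\Ccal,\qquad
\Rcal=\int_0^AP\varepsilon\,da,\qquad
\Ccal=\int_0^AP(a)\int_0^a\beta\,ds\,da .
\]

An equilibrium is \emph{linearly stable} if $\Ev(\lambda)\ne1$ whenever $\Re\lambda\ge0$. It is then locally exponentially stable in $L^\infty$ (Lemma~\ref{lem:nonlinear}). A model is \emph{globally stable} if it has one equilibrium, this equilibrium is linearly stable, and every solution converges to it exponentially in $L^\infty$.

\begin{definition}[Variants and index]
A \emph{variant} is obtained by replacing $g$ with $g_0(l)g$, where $0<g_0\in C^2(\Om)$, and choosing any $\chi,p$ allowed by Assumption~\ref{ass}. If, at the level $E>0$, we have $d\beta\ge0$ and $d\varepsilon=f\,d\beta$ for some function $f$, set
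\[
\Ical(E)=\beta(E,l_m)\int_\Om f^2\,d\beta .
\]
Otherwise set $\Ical(E)=\infty$. At an equilibrium with $\Ical(E^*)<\infty$, put $w(a)=\int_a^AP$ and
\[
\Qcal=\Big(\int w\,d\beta\Big)\Big(\int wf^2\,d\beta\Big).
\]
\end{definition}

This is the precise meaning of \eqref{eq:index}. Note that $\beta\ge m_0\varepsilon\ge0$, so $\beta\equiv0$ gives $\Ical=0$. Since $\Rcal=\int wf\,d\beta$ and $w\le1$, we have $\Rcal^2\le\Qcal\le\Ical(E^*)$.

\subsection{Stationary harvesting problem}\label{sec:harvest}

Here $u=0$. A \emph{schedule} is a probability measure $\rho$ on $\Om$. Each recruit is assigned a size according to $\rho$, and is harvested on reaching it. A point mass is a knife-edge minimum-size limit.

Put $s_\rho(l)=\rho((l,l_m])$. The harvested population is $s_\rho x$, where $x$ solves \eqref{eq:state} with the weight $\chi s_\rho$. The quantities $\Phi_\rho,\Rcal,\Ccal$ and the notion of stability refer to this weight. If it vanishes a.e., there is no feedback and the stationary profile is reached in finite time. We then set $\Rcal=\Ccal=0$.

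A \emph{steady state} is a pair $(\rho,E)$ with $E=\Phi_\rho(E)$. Its \emph{catch} is the measure $h=p\Pi_E\,\rho$, and its \emph{yield} is $\int\pi\,dh$. The price $\pi\ge0$ is continuous and not identically zero. An equilibrium under any harvesting rate $u$ is reproduced, with at least the same catch, by taking $s_\rho(l)=\exp(-\int_{l_0}^lu/g)$ for $l<l_m$.

\section{Main Results}\label{sec:results}

\subsection{The local criterion}

\begin{theorem}[Exactness of the index]\label{thm:local}
\leavevmode
\begin{enumerate}
\item[(i)] An equilibrium with $\Ical(E^*)\le1$ is linearly stable. More generally, $\Ical(E^*)<\infty$ and $\Qcal\le1$ suffice.
\item[(ii)] Suppose $\Ical(k)>1$. Then some variant has an equilibrium at level $k$ with a nonzero imaginary characteristic root. There are also variants with nonconstant periodic solutions whose output stays arbitrarily close to $k$.
\end{enumerate}
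\end{theorem}

\subsection{Global convergence}

We single out three classes of rates. In each of them, \eqref{eq:sens} makes the index explicit.

\begin{center}
\begin{tabular}{llll}
Class & Rates & $\Ical(E)<\infty$ if and only if & Value\\ \hline
I & $m$ constant & $\varepsilon(E,\cdot)$ is nondecreasing & $\varepsilon(E,l_m)^2$\\
II & $g=g(l)$ & $\partial_E\mu(E,\cdot)$ is nondecreasing & $0$\\
III & $g=g_1(l)\gamma(E)$, $m=m(E)$ & (always finite) & $\varepsilon(E)^2$
\end{tabular}
\end{center}

\begin{theorem}[Absolute global stability]\label{thm:main}
For rates of class I, II or III, the following are equivalent.
\begin{enumerate}
\item[(a)] $\Ical(E)\le1$ for every $E>0$.
\item[(b)] Every equilibrium of every variant is linearly stable.
\item[(c)] No variant has a nonconstant periodic solution.
\item[(d)] Every variant is globally stable.
\end{enumerate}
\end{theorem}

Classes I and II are handled by a theorem that allows general rates. Recall that $r$ and $\nu$ compare a level $E$ with a level $k$. Given $c>0$, put
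\[
\sigma=\nu-c(r-1),\qquad \theta=c\,r(E,l_m)\Big(1-\frac Ek\Big)-\nu(E,l_m).
\]

\begin{theorem}[Convergence for general rates]\label{thm:general}
Let $J\subset(0,\infty)$ be a nondegenerate interval. Assume that
\begin{enumerate}
\item[(M)] for each $k\in J$ there is $c>0$ such that, for $E\in J$, the measures $d(r-1)$, $d\sigma$ and the number $\theta$ are nonnegative when $E\le k$ and nonpositive when $E\ge k$.
\end{enumerate}
Then $\Ical\le1$ on $J$, and $J$ contains at most one equilibrium level. Every solution with $\liminf E$ and $\limsup E$ in $J$ converges exponentially to an equilibrium. In particular, the model is globally stable if $J\supset(0,M]$.
\end{theorem}

\begin{example}
(1) Let $m$ be constant and $g=g_1(l)/(1+\alpha(l)E)$ with $\alpha\ge0$. Then (d) holds if and only if $\alpha$ is nondecreasing.

(2) The fishery model of \cite{YWL} has $g=K(L_\infty-l)/(1+\alpha E)$ and $\mu=\mu_0+\mu_1E$. With $u=0$ it is of class III and $\varepsilon<1$. It is therefore globally stable for all $K,\mu_0>0$, $\alpha,\mu_1\ge0$ and $L_\infty>l_m$, and under every schedule.

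(3) Let $g=g_1(l)/(1+\alpha E)$ with constant $\alpha>0$, and let $\mu$ be constant. If $u$ increases from $0$ to $F>0$, then $\Ical=\varepsilon^2(1+F/\mu)$. For $c=\mu$ we get
\[
\sigma=u(r-1),\qquad \theta=r\Big(1-\frac Ek\Big)\frac{\mu-\alpha Fk}{1+\alpha k},
\]
so (M) holds on $(0,\mu/(\alpha F)]$. If instead $u$ decreases somewhere, as in a harvest window, then $\Ical=\infty$ and some variant cycles.
\end{example}

\subsection{Populations without outflow}

The bound $\varepsilon\le1$ is not needed if nobody leaves through $l_m$ and the weight increases with size.

\begin{theorem}[Feedback of arbitrary strength]\label{thm:closed}
In Assumption~\ref{ass}, replace $g>0$ by $g(E,l_0)>0\ge g(E,l_m)$. Suppose that $m=m(E)$, that $\chi\in C^1(\Om)$ with $\chi'>0$, and that
\begin{equation}\label{eq:bracket}
g(E,l)\,\partial_lg(E',l)\le g(E',l)\,\partial_lg(E,l)\qquad\text{for }E\le E',\ l\in\Om .
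\end{equation}
Then there is exactly one equilibrium. For every solution, $E(t)\to E^*$ and $x(t,\cdot)$ converges weakly, as a measure, to the equilibrium profile.
\end{theorem}

For positive $g$, condition \eqref{eq:bracket} says $\partial_l\varepsilon\ge0$. It holds for the von Bertalanffy law $g=K(L_\infty(E)-l)$ with any nonincreasing $C^2$ function $L_\infty$ taking values in $(l_0,l_m]$.

\subsection{Stability at maximum yield}

\begin{theorem}[Optimality implies stability]\label{thm:yield}
Consider the problem of Section~\ref{sec:harvest}.
\begin{enumerate}
\item[(i)] If a steady state with catch $h$ has $\Rcal\ge1$, then another steady state has a lower output and a catch of at least $(1+\eta)h$, for some $\eta>0$.
\item[(ii)] The maximum yield over all steady states is attained. Every maximizer has $\Rcal<1$, and hence $1-\Phi_\rho'>\Ccal\ge0$.
\item[(iii)] Let the rates be of class I, II or III, with $\Ical(E)<\infty$ for all $E>0$. Then every maximizer is locally exponentially stable. Moreover, the catch of any steady state is bounded above, as a measure, by that of a stable one.
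\end{enumerate}
\end{theorem}

Part (iii) places no upper bound on $\varepsilon$, so the same rates can have unstable steady states. For example, suppose $\varepsilon(k,l_0)>1$ and $\chi>0$. Take a size limit close to $l_0$, and choose $p$ so that $k$ is an equilibrium level. Then $\Phi_\rho'(k)>1$, so $\Ev=1$ has a positive root.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of the local criterion}

\begin{proof}[Proof of Theorem~\ref{thm:local}(i)]
Let $\bar\beta=\int P\beta\,da=\int w\,d\beta$. If $\bar\beta=0$, monotonicity gives $\beta=\varepsilon=0$ up to the right end of the support of $P$, so $\Ev\equiv0$. Suppose $\bar\beta>0$. Then $\Ccal>0$ and $\Rcal\le\sqrt\Qcal\le1$, so $\Ev(0)<1$.

Assume that $\Ev(\lambda)=1$ with $\lambda\ne0$ and $\Re\lambda\ge0$. Define a probability measure and a function by
\[
d\Lambda=\bar\beta^{-1}P(a)\mathbf 1_{\{s\le a\}}\,d\beta(s)\,da,\qquad
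G(s,a)=\ee^{-\lambda(a-s)}\big(1+\lambda f(s)\big).
\]
Integrating \eqref{eq:key} against $P$ gives $\lambda+\bar\beta=\bar\beta\int G\,d\Lambda$. By the Cauchy--Schwarz inequality,
\[
|\lambda+\bar\beta|^2\le\bar\beta^2\!\int|G|^2d\Lambda
\le\bar\beta^2+2\bar\beta\,\Rcal\,\Re\lambda+\Qcal|\lambda|^2
\le|\lambda+\bar\beta|^2 .
\]
Equality forces $G$ to be a nonzero constant $\Lambda$-a.e. For fixed $s$, however, $G(s,\cdot)$ takes a given nonzero value at finitely many points of $[0,A]$ at most. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}(ii)]
All sensitivities are evaluated at $k$. Put $\beta_m=\beta(l_m)$ and $\zeta=\beta+i\omega\varepsilon$.

\emph{Step 1: the frequency.} For small $\omega>0$,
\begin{equation}\label{eq:length}
|d\zeta|(\Om)>|\beta_m+i\omega| .
\end{equation}
If $\beta$ is not nondecreasing, this holds at $\omega=0$, and so for small $\omega$. Otherwise $\beta_m>0$, and as $\omega\downarrow0$,
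\[
\frac{|d\zeta|(\Om)-\beta_m}{\omega^2}\to\frac{\Ical(k)}{2\beta_m},\qquad
\frac{|\beta_m+i\omega|-\beta_m}{\omega^2}\to\frac1{2\beta_m}.
\]
The first limit follows by monotone convergence, also when $\Ical(k)=\infty$. Fix $\omega$ satisfying \eqref{eq:length}.

\emph{Step 2: the growth factor.} Any smooth function $a$ with $a(l_0)=0$ and $a'>0$ is the age of a variant: take $g_0=1/(a'g(k,\cdot))$. With $Y(l)=\int_{[l_0,l]}\ee^{i\omega a}d\zeta$, formula \eqref{eq:key} reads
\begin{equation}\label{eq:circle}
i\omega(1-T_{i\omega})=i\omega+\beta(l)-\ee^{-i\omega a(l)}Y(l).
\end{equation}
Choose a partition $(\xi_j)$ of $\Om$ such that
\[
|\zeta(l_0)|+\sum_j|\zeta(\xi_j)-\zeta(\xi_{j-1})|>|\beta_m+i\omega| .
\]
Choose $0<a_1<a_2<\cdots$ so that $\zeta(l_0)$ and all the numbers $\ee^{i\omega a_j}(\zeta(\xi_j)-\zeta(\xi_{j-1}))$ lie on one ray from the origin. The step function equal to $a_j$ on $(\xi_{j-1},\xi_j)$ is an a.e.\ limit of smooth ages. One of these ages therefore satisfies $|Y(l_m)|>|\beta_m+i\omega|$.

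Add to this age a smooth nondecreasing function that rises from $0$ to $2\pi/\omega$ on $[l_m-\eta,l_m]$. On that interval, the right side of \eqref{eq:circle} passes within $O(\eta)$ of every point of the circle with centre $\beta_m+i\omega$ and radius $|Y(l_m)|$. The origin lies strictly inside this circle. For small $\eta$, the point $1$ is thus interior to the convex hull of the curve $T_{i\omega}$.

\emph{Step 3: the weight.} Consider smooth weights that are positive on $[l_0,l_m)$, vanish on $[l_m,\infty)$, and satisfy $\Phi(k)=k$. The corresponding values $\Ev(i\omega)=\int PT_{i\omega}$ form a convex set. By concentrating the weight, we see that its closure contains the curve $T_{i\omega}$. A convex planar set contains the interior of its closure, so $\Ev(i\omega)=1$ for one such $\chi$. This proves the first assertion. Replace $\omega$ by its largest integer multiple with this property. Then $\Ev(in\omega)\ne1$ for $|n|\ge2$.

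\emph{Step 4: transversality.} The curve $T=T_{i\omega}$ does not lie on a line. Indeed, such a line would contain the mean $\int PT=1$. By \eqref{eq:T},
\[
(\Im T)'=-\omega\,\Re T,\qquad \Im T(0)=0 .
\]
If the line is the real axis, then $\Re T\equiv0$, which is impossible. Otherwise $\Re T=1+b\,\Im T$ for a real number $b$. The differential equation then gives $\Im T<0$ on $(0,A]$, which is also impossible.

Thus $1,\Re T,\Im T$ are linearly independent. We can therefore choose $\chi_1,\chi_2\in C_c^\infty(l_0,l_m)$ so that the weight $\chi_c=\chi+c_1\chi_1+c_2\chi_2$ has
\[
\Phi(k)=k,\qquad \Ev(i\omega)=1+c_1+ic_2 .
\]

\emph{Step 5: the periodic solution.} Let $\mathcal X$ be the space of continuous real $2\pi/\omega$-periodic functions. Let $\mathcal Y$ be the subspace on which the Fourier modes $0,\pm1$ vanish. Extend the rates of the variant beyond $l_m$ as $C^2$ functions, with $g$ positive and bounded for $E$ near $k$. Let $X(t;t_0)$ be the size at time $t$ of an individual that entered at time $t_0$. For $E\in\mathcal X$ near $k$, the output of \eqref{eq:rep} is
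\[
\Kcal_c(E)(t)=p\int_0^{T_\sharp}\chi_c\big(X(t;t-\tau)\big)
\exp\Big[-\int_{t-\tau}^tm\big(E(s),X(s;t-\tau)\big)ds\Big]d\tau ,
\]
where $T_\sharp$ exceeds the transit time. The solution of an ordinary differential equation with $C^2$ right side depends in a $C^2$ way on the input $E\in\mathcal X$. Hence $\Kcal_c$ is $C^2$. By Lemma~\ref{lem:expansion}, its derivative at $k$ is convolution with the kernel $\kappa_c$ of \eqref{eq:kappa}. This operator is compact on $\mathcal X$.

For $v\in\mathcal Y$, $c=(c_0,c_1,c_2)$ and $E=k+\eta(\cos\omega t+v)$, set
\[
H(\eta,v,c)=\eta^{-1}\big[E-(1+\eta c_0)\Kcal_c(E)\big].
\]
Since $\Kcal_c(k)=k$, the map $H$ extends to a $C^1$ map across $\eta=0$, and $H(0,0,0)=0$. Its derivative there with respect to $(v,c)$ is
\[
(v,c)\longmapsto v-\kappa*v-c_0k-\Re\big[(c_1+ic_2)\ee^{i\omega t}\big].
\]
By Step 3 and the Fredholm alternative, this is an isomorphism from $\mathcal Y\times\R^3$ onto $\mathcal X$. The implicit function theorem gives a zero of $H$ for every small $\eta\ne0$. The weight $(1+\eta c_0)\chi_c$ is nonnegative, and $E$ is the output of a nonconstant periodic solution for this weight.
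\end{proof}

\subsection{Proof of the maximum principle}

Assume (M). Divide its three inequalities by $1-E/k$ and let $E\to k$. At each level $k\in J$ this gives
\begin{equation}\label{eq:infinitesimal}
0\le c\,d\varepsilon\le d\beta,\qquad \beta(k,l_m)\le c .
\end{equation}

\begin{lemma}[Maximum principle]\label{lem:max}
Assume (M). If an entire path with values in $J$ attains its maximum or its minimum $k$, then $k=\Phi(k)$.
\end{lemma}

\begin{proof}
Let $E(0)=k$, and use \eqref{eq:z} at this level. We treat the case $E\le k$. In the other case every quantity called nonnegative below is nonpositive, and the argument is the same.

\emph{Step 1: compression and survival.} Let $X(s)$ be the characteristic of \eqref{eq:z} through $(t,a)$, and let $t_0(t,a)$ be its entry time. Put
\[
j(s)=\exp\Big[-\int_s^t\partial_ar(s',X(s'))\,ds'\Big],\qquad
n=\frac{j(t_0)}{r(t_0,0)},\qquad
y=\exp\int_{t_0}^t\nu(s,X(s))\,ds .
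\]
Then $z=ny$. Since $j(s)=\partial X(s)/\partial a$, we also have
\begin{equation}\label{eq:t0}
\partial_at_0=-n,\qquad \partial_tt_0=rn .
\end{equation}
For a function $F(t,a)$, define
\[
\Acal[F](t,a)=F(t_0,0)\,n+\int_{t_0}^t\partial_aF(s,X(s))\,j(s)\,ds .
\]
Using $j'=j\,\partial_ar$ for the first identity and \eqref{eq:t0} for the second, we obtain
\[
\Acal[r-1]=1-n,\qquad \Acal[\nu]=\partial_a\log y .
\]
By (M), both $\Acal[r-1]$ and $\Acal[\sigma]$ are nonnegative.

\emph{Step 2: an identity at fixed size.} Since $(\partial_t+r\partial_a)\log y=\nu$ and $\nu=\sigma+c(r-1)$,
\[
\partial_t\log y=\nu-r\Acal[\sigma]-cr(1-n).
\]
Let the subscript $m$ denote evaluation at $l_m$, and put $q(t)=c\,r_mE/k$. Substituting the definitions of $\theta$ and $\sigma$ gives
\begin{equation}\label{eq:Delta}
\partial_t\log y=q\Big(\frac kE\,n-1\Big)-\Delta,\qquad
\Delta=\theta+(\sigma_m-\sigma)+c(r_m-r)n+r\Acal[\sigma].
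\end{equation}
Each of the four terms of $\Delta$ is nonnegative by (M).

\emph{Step 3: closing the loop.} Let $D(t)=\int Py\,da$. Multiply \eqref{eq:Delta} by $Py$, integrate, and use $\int Pny\,da=E/k$. The result is
\[
D'=q(1-D)-\int Py\Delta\,da .
\]
The function $D$ is bounded on $\R$, and $q$ has a positive lower bound. Hence
\begin{align*}
1-D(t)&=\int_{-\infty}^t\ee^{-\int_s^tq}\int_0^A(Py\Delta)(s,a)\,da\,ds,\\
D(t)-E(t)/k&=\int_0^APy\,\Acal[r-1]\,da .
\end{align*}
Both quantities are nonnegative, and their sum vanishes at $t=0$. It follows that $D=1$ on $(-\infty,0]$ and $\Delta=0$ on $(-\infty,0]\times I$.

Let $Z=\{t\le0:E(t)=k\}$. On $Z\times I$ we now have $\Acal[r-1]=\Acal[\sigma]=0$. Every characteristic ending in $Z\times I$ therefore satisfies
\begin{equation}\label{eq:vanish}
r=1,\ \nu=0\ \text{ at entry},\qquad
\partial_ar=\partial_a\nu=0,\ n=1\ \text{ along its length}.
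\end{equation}

\emph{Step 4: a size that detects every deviation.} If $Z=(-\infty,0]$, then $z(0,\cdot)=1$ and we are done. Otherwise $E$ takes, at negative times, values different from $k$ and arbitrarily close to it. For those values the first three terms of $\Delta$ vanish on $I$, so $\nu=c\,r_m(1-E/k)$ there. Dividing by $1-E/k$ and passing to the limit gives $\beta(k,\cdot)=c>0$ on $I$.

If $\beta(k,l_0)>0$, put $l_*=l_0$. Otherwise choose $l_*>l_0$, to the left of $I$, with $\partial_l\beta(k,l_*)>0$. We claim that a characteristic ending in $Z\times I$ passes $l_*$ at a time in $Z$.

Suppose that it passes when the output is $E\ne k$. If $l_*=l_0$, then \eqref{eq:rnu} gives $\nu(E,l_0)\ne0$, contrary to \eqref{eq:vanish}. Let $l_*>l_0$. By \eqref{eq:infinitesimal}, $\partial_l\varepsilon\ge0$ and $\partial_l\beta\ge0$ at all levels in $J$. Since $\partial_lr(E,l_*)=0$, formula \eqref{eq:rnu} shows that $\partial_l\varepsilon(E',l_*)=0$ for all $E'$ between $E$ and $k$. The ratios $g(E,l)/g(E',l)$ thus have zero derivative at $l_*$, and
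\[
\partial_l\nu(E,l_*)=\int_E^k\partial_l\beta(E',l_*)\,\frac{g(E,l_*)}{g(E',l_*)}\,\frac{dE'}{E'}\ne0 .
\]
This again contradicts \eqref{eq:vanish}, and the claim follows.

\emph{Step 5: propagation.} Let $S\subset Z$ be a compact interval, possibly a point. By Step 4, the characteristics ending in $S\times I$ pass $l_*$ during a compact interval $S'\subset Z$. On $S\times I$ we have $r=n=1$, so by \eqref{eq:t0} their entry times fill an interval of length $|S|+|I|$. At the size $l_*$ and times in $S'$ we also have $r=n=1$. The same interval of entry times therefore has length $|S'|$, and $|S'|=|S|+|I|$.

Starting from $S=\{0\}$ and iterating, we find an interval in $Z$ of length greater than $A$. At its right end $z\equiv1$ and $E=k$. Hence $k=\Phi(k)$.
\end{proof}

\subsection{Proofs of global convergence}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By \eqref{eq:infinitesimal}, $0\le f\le1/c$, so $\Ical\le\beta(k,l_m)^2/c^2\le1$. By Theorem~\ref{thm:local}(i) and its proof, every equilibrium with level in $J$ is linearly stable and has $\Phi'<1$. The function $k-\Phi(k)$ thus has positive derivative at each of its zeros in $J$, and so has at most one.

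Take a solution with $\liminf E,\limsup E\in J$, and choose $t_j\to\infty$ with $E(t_j)\to\limsup E$. By Lemma~\ref{lem:limit}, a subsequence of $E(t_j+\cdot)$ converges to an entire path. This path has values in $J$ and attains its maximum $\limsup E$ at time $0$. By Lemma~\ref{lem:max}, $\limsup E$ is an equilibrium level. The same holds for $\liminf E$, so $E(t)$ converges. Lemma~\ref{lem:limit} gives uniform convergence of $x$, and Lemma~\ref{lem:nonlinear} gives the exponential rate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:local} gives (a)$\Leftrightarrow$(b) and (c)$\Rightarrow$(a). Clearly (d)$\Rightarrow$(c). The classes and the index are the same for all variants, so it remains to prove that (a) implies global stability.

\emph{Class I.} Take $c=m$. Then $\nu=c(r-1)$, so $\sigma=0$ and $\theta=c(1-r_mE/k)$. By \eqref{eq:rnu}, the condition $d\varepsilon\ge0$ gives the required sign of $d(r-1)$, and $\varepsilon\le1$ gives that of $\theta$. Thus (M) holds on $(0,\infty)$.

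\emph{Class II.} Here $r=1$ and $\sigma=\nu=\int_E^k\partial_E\mu\,dE'$. So $d\sigma$ has the required sign. On $J=(0,M]$, so does $\theta$ if $c>M\max_{[0,M]}\partial_E\mu(\cdot,l_m)$.

\emph{Class III.} Use \eqref{eq:z} at an equilibrium level $k$. Now $r$ and $\nu$ do not depend on size. Introduce the time $s=\int r\,dt$, and set
\[
W=\exp\Big[-\int\frac\nu r\,ds\Big],\qquad B=\frac Wr,\qquad V(s)=\int_0^AP(a)B(s-a)\,da .
\]
For large $s$ we have $z(s,a)=B(s-a)/W(s)$, and so $E/k=V/W$. Consequently
\begin{equation}\label{eq:BW}
B=W+\vartheta\,(V-W),\qquad W'=\psi\,(V-W),
\end{equation}
where
\[
\vartheta=\frac{1/r-1}{E/k-1},\qquad
\psi=m(k)\,\vartheta+\frac{m(E)-m(k)}{r\,(E/k-1)} .
\]
These are continuous functions of $E$, also at $E=k$. They satisfy $0\le\vartheta\le1$, because $0\le\varepsilon\le1$, and $\psi\ge m_0\vartheta$.

Let $U^+(s)$ be the larger of $W(s)$ and $\max_{[s-A,s]}B$. Define $U^-$ in the same way with minima. Fix a large $s_0$, and put $K=U^+(s_0)$ and $\phi(s)=\max_{[s_0,s]}(V-K)_+$. By \eqref{eq:BW}, $W$ and $B$ are at most $K+\phi$ after $s_0$. Hence $\phi(s)\le\|P\|_\infty\int_{s_0}^s\phi$, and $\phi=0$. Thus $U^+$ is nonincreasing, and likewise $U^-$ is nondecreasing. Call their limits $K^+\ge K^->0$.

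The functions $E$ and $W$ are bounded and Lipschitz for large $s$. A limit of translates therefore solves \eqref{eq:BW} on $\R$ with $U^\pm\equiv K^\pm$. We show that this limit has $B=K^+$ for all large $s$.

If $W\equiv K^+$, then $\psi(V-W)=0$. Hence $\vartheta(V-W)=0$ and $B=W$. Otherwise $W<K^+$ on a half-line $[s_1,\infty)$, since $V\le K^+$. Suppose that $B<K^+$ on an interval $S$ of that half-line. Then $V<K^+$ on $S+I$, and so $B<K^+$ there. Iteration gives an interval longer than $A$ on which $B,W<K^+$. This contradicts $U^+\equiv K^+$.

By symmetry, $B=K^-$ for all large $s$. Hence $K^+=K^-$, and the original solution satisfies $E/k=V/W\to1$. This holds for every solution, so the equilibrium is unique. Theorem~\ref{thm:local}(i) and Lemmas~\ref{lem:limit} and~\ref{lem:nonlinear} complete the proof.
\end{proof}

\subsection{Proof of convergence without outflow}

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
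Let $\ell_k'=g(k,\ell_k)$ with $\ell_k(0)=l_0$. The closure map is now
\[
\Phi(k)=p\int_0^\infty\chi(\ell_k(\tau))\,\ee^{-m(k)\tau}\,d\tau .
\]
It is positive, continuous and nonincreasing, so it has exactly one fixed point.

No characteristic leaves $\Om$. Therefore
\begin{equation}\label{eq:Edot}
E'=p\chi(l_0)+\int_\Om(g\chi'-m\chi)\,x\,dl .
\end{equation}
The total mass is bounded, so $E$ is bounded and Lipschitz. The initial mass decays exponentially. Let $k$ be $\limsup E$ or $\liminf E$. A limit of translates is then a solution on $\R$, made up of recruits only, which satisfies \eqref{eq:Edot} and attains its extremum $k$ at $t=0$. We treat $E\le k$; in the other case the signs of the differences below are reversed.

Let $X(t;t_0)$ be the size of an individual that entered at time $t_0$. The function $v=-\partial X/\partial t_0$ solves $\partial_tv=\partial_lg(E,X)\,v$ with $v=g(E(t_0),l_0)>0$ at entry. The difference $\delta=v-g(k,X)$ is nonnegative at entry and satisfies
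\[
\partial_t\delta=\partial_lg(E,X)\,\delta+\big[g(k,X)\,\partial_lg(E,X)-g(E,X)\,\partial_lg(k,X)\big].
\]
The bracket is nonnegative by \eqref{eq:bracket}. Hence $\delta\ge0$.

Put $\ell(\tau)=X(0;-\tau)$ and $S(\tau)=\exp[-\int_{-\tau}^0m(E)]$. We have shown that $\ell'>0$ and $\ell'\ge g(k,\ell)$. In particular $\ell'$ is integrable. Since $E'(0)=0$, equation \eqref{eq:Edot} gives
\[
0=\chi(l_0)+\int_0^\infty\big[\chi'(\ell)g(k,\ell)-m(k)\chi(\ell)\big]S\,d\tau .
\]
Subtract this from the identity $0=\chi(l_0)+\int_0^\infty(\chi(\ell)S)'\,d\tau$. We get
\[
0=\int_0^\infty\Big[\chi'(\ell)\big(\ell'-g(k,\ell)\big)+\chi(\ell)\big(m(k)-m(E(-\tau))\big)\Big]S\,d\tau .
\]
Both terms are nonnegative, so both vanish. Thus $\ell=\ell_k$ and $S=\ee^{-m(k)\tau}$, which gives $k=E(0)=\Phi(k)$.

It follows that $E(t)\to E^*$. Weak convergence of $x$ follows by dominated convergence in the age $\tau$.
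\end{proof}

\subsection{Proof of stability at maximum yield}

\begin{proof}[Proof of Theorem~\ref{thm:yield}]
(i) Let $(\rho,E)$ have catch $h$ and $\Rcal\ge1$. At a frozen level $k$, the same catch is produced by the measure $\rho_k=h/(p\Pi_k)$. It uses the fraction $F(k)=\rho_k(\Om)$ of the recruits, and generates the output
\[
N(k)=\int_\Om\frac{\chi(l)}{g(k,l)}\int_{(l,l_m]}
\exp\Big[\int_l^\xi\frac{\mu(k,\xi')}{g(k,\xi')}\,d\xi'\Big]h(d\xi)\,dl .
\]
We have $F(E)=1$ and $N(E)=E$. With $b=\beta/(Eg)\ge0$ evaluated at $E$, differentiation gives
\[
F'(E)=\int_\Om\Big(\int_{l_0}^\xi b\Big)\rho(d\xi),\qquad
N'(E)=\Rcal+\int_\Om\chi x_E\int_{(l,l_m]}\Big(\int_l^\xi b\Big)\rho(d\xi)\,dl .
\]
Since $\Rcal>0$, the product $\chi s_\rho\varepsilon$ is positive on a set of positive measure. On that set the continuous function $b$ is positive. Hence $F'(E)>0$ and $N'(E)>1$.

For $k$ slightly below $E$ and small $\eta>0$, we therefore have
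\[
(1+\eta)F(k)\le1,\qquad (1+\eta)N(k)\le k .
\]
Complete $(1+\eta)\rho_k$ to a schedule $\tilde\rho$ by adding mass at $l_0$. This mass adds nothing to the output, so $\Phi_{\tilde\rho}(k)\le k$. Since $\Phi_{\tilde\rho}(0)\ge0$, there is a steady state $(\tilde\rho,\tilde E)$ with $\tilde E\le k$. Survival satisfies $\Pi_{\tilde E}\ge\Pi_k$, so its catch is at least $(1+\eta)h$.

(ii) Give the schedules the weak topology. The yield and
\[
\Phi_\rho(E)=\int_\Om\Big(\int_{l_0}^\xi\chi x_E\,dl\Big)\rho(d\xi)
\]
are continuous in $(\rho,E)$, and $0\le\Phi_\rho\le M$. The steady states thus form a compact set, on which the yield attains its maximum. The maximum is positive, because every schedule has a steady state. By (i), a maximizer has $\Rcal<1$.

(iii) In each of the three classes $f$ can be taken constant: it is $1/m$ in class I and $0$ in class II, and in class III both measures are concentrated at $l_0$. Hence $\Qcal=\Rcal^2$. By Theorem~\ref{thm:local}(i) and Lemma~\ref{lem:nonlinear}, every steady state with $\Rcal<1$ is locally exponentially stable. This covers the maximizers.

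Finally, let $h$ be the catch of any steady state. The steady states with catch at least $h$ form a nonempty compact set. Choose one whose catch has the largest total mass. By (i) it has $\Rcal<1$, so it is stable.
\end{proof}

\section{Conclusion}\label{sec:concl}

The margin $1-\Phi'(E^*)$ of \cite{YW} detects the root at zero. For competitive feedback with constant recruitment, the inequality $\Ical\le1$ controls the whole spectrum and is exact over all variants. In classes I--III it also decides global convergence. When the index is finite in those classes, $\Rcal\le1$ is enough for local stability, and maximizing the stationary yield enforces this inequality.

The results have three limits. First, necessity refers to the family of variants, and a particular model with $\Ical>1$ may still be stable. Second, we have not decided whether $\Ical\le1$ implies global stability outside the three classes, where Theorem~\ref{thm:general} needs the stronger condition (M). Third, Theorem~\ref{thm:yield} compares steady states and proves local stability for harvesting by schedules. It does not cover a capped harvesting rate or time-dependent policies.

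Natural extensions are feedback through several outputs and recruitment that depends on the stock.

\appendix

\section{Limits of translates}

\begin{lemma}\label{lem:limit}
Every solution satisfies $0<\liminf E\le\limsup E\le M$. For any sequence $t_j\to\infty$, a subsequence of $E(t_j+\cdot)$ converges locally uniformly to an entire path. If $E(t)\to k$, then $x(t,\cdot)\to x_k$ uniformly.
\end{lemma}

\begin{proof}
The inequality $\frac{d}{dt}\int x\le p-m_0\int x$ gives the upper bound. Along the solution, $g$ then has a positive lower bound, so the transit time is at most some $T_\sharp$. For $t>T_\sharp$, formula \eqref{eq:rep} holds at all sizes. It bounds $x$ above and below by positive constants, which gives $\liminf E>0$. It also shows that $x(t,\cdot)$ depends continuously on $E|_{[t-T_\sharp,t]}$ in the uniform norms.

Write $\chi(l)=\varpi([l,l_m])$ a.e., where $\varpi$ is a finite signed measure. Then $E=\int(\int_{l_0}^\xi x\,dl)\,\varpi(d\xi)$. The time derivative of the inner integral is $p-(gx)(t,\xi)-\int_{l_0}^\xi mx\,dl$, which is uniformly bounded. Thus $E$ is Lipschitz for $t>T_\sharp$. The remaining assertions follow from the Arzel\`a--Ascoli theorem and the continuity just noted.
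\end{proof}

\section{From linear to nonlinear stability}

Results of this kind appear in \cite{BCDF,YW}. We include a proof because our weights may have jumps.

Use \eqref{eq:z} at an equilibrium level $k$, with a prescribed continuous input $E=k(1+e)$, $|e|\le\frac12$. Let $T_\sharp\ge A$ bound the transit time, and suppose $d_0:=\|z(0,\cdot)-1\|_\infty\le1$.

\begin{lemma}\label{lem:expansion}
With a constant $C$ independent of $e$ and of the datum,
\[
\|z(t,\cdot)-1\|_\infty\le C\Big(d_0\mathbf 1_{\{t\le T_\sharp\}}+\sup_{[(t-T_\sharp)_+,t]}|e|\Big).
\]
Moreover $\int P(z-1)\,da=\int_0^t\kappa(t-s)e(s)\,ds+F(t)$, where
\[
|F(t)|\le d_0\mathbf 1_{\{t\le A\}}+C\int_{(t-A)_+}^t|e(s)|\big(|e(s)|+\|z(s,\cdot)-1\|_\infty\big)\,ds .
\]
\end{lemma}

\begin{proof}
Along a characteristic, $z$ changes at the relative rate $\nu-\partial_ar=O(|e|)$. Its inflow value is $1/r=1+O(|e|)$. This gives the first bound.

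For the second, let $P$ first be smooth and vanish on $[A,\infty)$. Test \eqref{eq:z} against $\varphi(s,a)=P(a+t-s)$. This gives
\[
\int P\,(z(t,a)-1)\,da=\int P(a+t)\,(z(0,a)-1)\,da
+\int_0^t\!\!\int\big[(r-1)\partial_a\varphi+\nu\varphi\big]z\,da\,ds .
\]
In the last integral, replace $r-1$, $\nu$ and $z$ by $-\varepsilon e$, $-\beta e$ and $1$. Integration by parts then produces the kernel \eqref{eq:kappa}. The error has the stated size, with a constant that depends on $P$ only through its $BV$ norm. For general $P$, keep $e$ and $z$ fixed and approximate $P$ in $L^1$ by such smooth functions with bounded $BV$ norms.
\end{proof}

\begin{lemma}\label{lem:nonlinear}
If an equilibrium $x^*$ is linearly stable, there are $C,\omega>0$ such that every solution with $\|x_0-x^*\|_\infty$ small enough satisfies
\[
\|x(t,\cdot)-x^*\|_\infty\le C\ee^{-\omega t}\|x_0-x^*\|_\infty .
\]
\end{lemma}

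\begin{proof}
Since $\Ev$ is continuous and tends to zero at infinity in right half-planes, there is $\omega>0$ with $\Ev\ne1$ on $\{\Re\lambda\ge-\omega\}$. The Paley--Wiener theorem \cite[Chapter~2]{GLS} states that a kernel in $L^1(0,\infty)$ has an integrable resolvent if its Laplace transform omits the value $1$ on $\{\Re\lambda\ge0\}$. We apply it to $\ee^{\omega\tau}\kappa(\tau)$.

In the closed loop, $e=\kappa*e+F$. Put $N(t)=\sup_{s\le t}\ee^{\omega s}|e(s)|$. As long as $N\le\frac12$, the resolvent bound and Lemma~\ref{lem:expansion} give
\[
N\le C_1d_0+C_1N(N+d_0)
\]
for some $C_1\ge1$. The function $N$ is continuous and $N(0)\le d_0$. For small $d_0$ it follows that $N\le2C_1d_0$ at all times. The first bound of Lemma~\ref{lem:expansion} completes the proof.
\end{proof}

\end{document}
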